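# When Is the Moore–Penrose Pseudoinverse Optimal? A Sharp Converse and a Classification for Almost Every Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dokmanić and Gribonval proved that the Moore–Penrose pseudoinverse (MPP) minimizes every left unitarily invariant norm among the right inverses of a matrix. They constructed matrices for which it fails to minimize various mixed norms, suggested that failure is typical, and left the induced $\ell^p\to\ell^q$ norms with $q\ne2$ open.

We first prove the converse of their invariance theorem, in a quantitative form that is sharp up to absolute constants in all dimensions. We then replace their counterexamples by a classification. For every mixed norm, placed on the inverse or on the associated projection, we determine up to a null set the matrices whose MPP is optimal. Outside the Euclidean cases this set is null, with four explicit families of exceptions. Finally, we show that an induced norm is always minimized by the MPP exactly when $q=2$.

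## 1 Introduction

A full-rank matrix $A$ with fewer rows than columns has infinitely many right inverses $Y$, and a natural way to select one is to minimize a norm.

**Norms on the inverse.** Entrywise and mixed norms of $Y$ are used to promote sparse inverses, or equivalently sparse dual frames.

**Norms on the product.** A norm of $YA$ measures how much a signal can grow when it is measured and then reconstructed linearly.

**Objectives.** In both settings the optimization is unnecessary if the MPP $A^\dagger$ already solves it. We ask three questions.

1. For which norms is the MPP optimal, or nearly optimal, for every $A$?
2. For the other classical norms, is it suboptimal for almost every $A$?
3. What happens for induced norms?

### 1.1 Prior Art

Ziętak [10] showed that the MPP minimizes all unitarily invariant norms. Dokmanić and Gribonval [1, Theorem 4.2] showed that left invariance suffices. Their main negative result [1, Theorem 4.3] constructs, for mixed norms, particular matrices whose MPP is not optimal. It leaves open exponents $p<1$ on the product, most infinite exponents, and some small dimensions. In the remark that follows it, they suggest that failure should be generic. They also note an obstacle: an entrywise positive MPP minimizes the rowwise $(1,2)$ norm. They single out induced norms as the main open group of cases.

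For the real entrywise $\ell^1$ norm, generic failure follows from their later result that the minimizer is generically sparse [2]. Other subsequent work concerns the computation of sparse inverses [7], and the optimality of canonical dual frames under erasure criteria [5], continuing [4]. We know of no general converse or generic classification in this literature.

Section 3 uses a classical device: a long product of nearby projections approximates a rotation. It goes back to von Neumann [6] and underlies the quantum Zeno effect. Kuo and Wu [3] proved that every singular complex strict contraction is a product of orthogonal projections. Over $\mathbb C$, the exact case of our converse can also be deduced from their theorem and Lemma 3.1. The sharp quantitative statement requires further arguments.

### 1.2 Our Contributions and Paper Outline

Section 2 fixes notation. Section 3 answers the first question for all norms on the inverse (Theorem 3.1). Section 4 contains the generic classification (Theorem 4.1) and the result on induced norms of the product (Theorem 4.2). The longer proofs are in the appendix.

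### 1.3 Summary for the Classical Norms

The table covers $0<p,q\le\infty$, all sizes $m<n$, and both real and complex matrices. A letter means that the MPP is optimal exactly under that condition of Theorem 4.1, up to a null set.

| Norm | MPP minimizes the norm of $Y$ | MPP minimizes the norm of $YA$ |
|---|---|---|
| Euclidean type (Definition 2.1) | always | always |
| $\mathrm{row}(1,2)$, $m\ge2$ | (a) over $\mathbb R$; almost never over $\mathbb C$ | almost never |
| $\mathrm{row}(\infty,2)$, $m\ge 2$ | (b) | (d) |
| $\mathrm{col}(\infty,1)$, $\mathrm{row}(\infty,1)$ | almost never | (c) |
| all other mixed norms | almost never | almost never |
| induced, $q\ne2$ | almost never | fails on an open set |

## 2 Definitions and Known Results

Throughout, $\mathbb K\in\{\mathbb R,\mathbb C\}$, $1\le m<n$, and $A\in\mathbb K^{m\times n}$ has full rank. Over $\mathbb R$, "unitary" means orthogonal. "Projection" means orthogonal projection, and "contraction" refers to the spectral norm. Gradients are taken with respect to $\operatorname{Re}\operatorname{tr}(G^*E)$.

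### 2.1 Generalized Inverses

Write $\mathcal G(A)=\{Y:AY=I\}$, $X=A^\dagger$ and $P=A^\dagger A$. Then $P$ is the projection onto the range of $X$, and
$$\mathcal G(A)=\{X+E:PE=0\},\qquad \{YA:Y\in\mathcal G(A)\}=\{P+(I-P)ZP:Z\in\mathbb K^{n\times n}\}.\tag{1}$$
In particular, $PY=X$ and $PYA=P$ for $Y\in\mathcal G(A)$.

Following [1], $\mathsf{ginv}_\nu(A)$ and $\mathsf{pginv}_\nu(A)$ are the sets of minimizers over $\mathcal G(A)$ of $\nu(Y)$ and $\nu(YA)$. As in [1], we use the first-order conditions, valid where the gradients exist:
$$A^\dagger\in\mathsf{ginv}_\nu(A)\ \Longrightarrow\ (I-P)\nabla\nu(X)=0,\tag{2}$$
$$A^\dagger\in\mathsf{pginv}_\nu(A)\ \Longrightarrow\ (I-P)\nabla\nu(P)P=0.\tag{3}$$

### 2.2 Mixed and Induced Norms

Let $0<p,q\le\infty$. The norm $\mathrm{col}(p,q)$ is the $\ell^q$ norm of the vector of $\ell^p$ norms of the columns, and $\mathrm{row}(p,q)$ is its analogue for rows. The induced norm is $\|M\|_{p\to q}=\max_{\|x\|_p=1}\|Mx\|_q$. These are called norms even when an exponent is below one.

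**Definition 2.1.** The norms of *Euclidean type* are $\mathrm{col}(2,q)$, $\mathrm{row}(2,2)$, $\|\cdot\|_{p\to2}$ and, when $m=1$, $\mathrm{row}(p,2)$.

For these norms the MPP always lies in both $\mathsf{ginv}$ and $\mathsf{pginv}$ (cf. [1]). Indeed, $P$ does not increase Euclidean lengths, and for $m=1$ the $\mathrm{row}(p,2)$ norms of $Y$ and $YA$ are multiples of $\|Y\|_2$.

We will often use the following elementary fact.

**(F)** If $r\neq2$ and the entries of $x\in\mathbb K^n$ have distinct nonzero moduli, then $\|\cdot\|_r$ is smooth near $x$ and its gradient at $x$ is not parallel to $x$.

### 2.3 Definable Sets

The real field with the exponential function is o-minimal [9]. By smooth cell decomposition [8, Chapters 3 and 7], this has two consequences.

**(D)** A set definable in this structure is Lebesgue null or has nonempty interior. A definable function on an open set is $C^2$ on a dense open subset.

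For fixed $p,q$, all norms of Section 2.2 are definable. So are the sets of matrices whose MPP minimizes them, and the conditions in Theorem 4.1.

## 3 Norms That Always Yield the MPP

In this section $\nu$ is an arbitrary genuine norm on $\mathbb K^{n\times m}$. It is *left unitarily invariant* if $\nu(UY)=\nu(Y)$ for all $Y$ and all unitary $U$.

**Definition 3.1.** The worst-case loss of the MPP is
$$K(\nu)=\sup_A\frac{\nu(A^\dagger)}{\min_{Y\in\mathcal G(A)}\nu(Y)}.$$
The distortion $D(\nu)$ is the least $D$ such that $\nu\le\nu_0\le D\nu$ for some left unitarily invariant norm $\nu_0$.

Theorem 4.2 of [1] says that $D=1$ implies $K=1$. The next theorem reverses this implication and determines how stable the reversal is.

**Theorem 3.1.** *The MPP belongs to $\mathsf{ginv}_\nu(A)$ for every full-rank $A$ if and only if $\nu$ is left unitarily invariant. More precisely, let $\rho=n/(n-m)$. For every $\varepsilon\ge0$,*
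$$\sup_{\nu:\,K(\nu)\le1+\varepsilon}\big(D(\nu)-1\big)\ \asymp\ \begin{cases}\sqrt{\rho\varepsilon}+\rho\varepsilon,&\mathbb K=\mathbb C\text{ or }m=1,\\[2pt] \sqrt{\rho\varepsilon}+\rho\varepsilon+\rho\varepsilon^2,&\mathbb K=\mathbb R\text{ and }m\ge2,\end{cases}$$
*where $\asymp$ denotes upper and lower bounds with absolute positive constants.*

**Remark 3.1.** The estimate is independent of the dimensions as long as $m/n$ stays away from $1$.

Put $d=n-m$. For $T\in\mathbb K^{n\times n}$, let $[T]=\sup_{Y\ne0}\nu(TY)/\nu(Y)$. This is a submultiplicative norm.

**Lemma 3.1.** *$K(\nu)$ is the maximum of $[\Pi]$ over projections of rank $m$, and also over projections of rank at least $m$. Moreover, $D(\nu)=\max_U[U]$ over unitary $U$, and $[T]\le D(\nu)$ for every contraction $T$.*

*Proof.* The identity $A^\dagger=PY$ gives $K\le\max_{\operatorname{rank}P=m}[P]$. Conversely, let $\operatorname{rank}\Pi\ge m$. For a dense set of $Y$, the matrix $\Pi Y$ has rank $m$. Then $A=(Y^*\Pi Y)^{-1}Y^*\Pi$ satisfies $AY=I$ and $A^\dagger=\Pi Y$. Hence $[\Pi]\le K$.

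Any admissible $\nu_0$ gives $\nu(UY)\le\nu_0(Y)\le D\nu(Y)$, and the choice $\nu_0(Y)=\max_U\nu(UY)$ gives the reverse bound. Finally, the singular value decomposition expresses every contraction as a convex combination of unitaries. ∎

**Lemma 3.2.** *Let $u_1,\dots,u_l,f_1,\dots,f_l$ be orthonormal, with $l\le d$. Let $\theta_i\in[0,\pi/2]$ and $N\ge2$. There is a product $Z$ of $N$ projections of rank at least $m$ that fixes every vector orthogonal to all $u_i,f_i$ and satisfies*
$$Zu_i=c_i(\cos\theta_i\,u_i+\sin\theta_i\,f_i),\qquad 1-2/N\le c_i\le1.$$

*Proof.* Let the kernel of the $s$th projection applied be spanned by the vectors $-\sin(s\theta_i/N)u_i+\cos(s\theta_i/N)f_i$. Then $c_i=\cos^N(\theta_i/N)\ge1-\theta_i^2/(2N)$. ∎

*Proof of the upper bound in Theorem 3.1.* Let $K=1+\varepsilon$ bound $K(\nu)$, and fix a unitary $U$.

**Case $\rho\varepsilon\le1$.** Fix $Y$ and an $m$-dimensional subspace $V$ containing its range. Put $V'=UV$. At most $d$ principal angles between $V$ and $V'$ are nonzero. Let $R:V\to V'$ be the isometry that maps principal vectors to principal vectors. By Lemma 3.2, $N$ projections approximate $R$ on $V$ with spectral error at most $2/N$.

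Write $U|_V=WR$ with $W$ unitary on $V'$. Suppose first that $W$ has an orthonormal eigenbasis $u_i$, with eigenvalues $\lambda_i$. Split the basis into $\lceil m/d\rceil\le\rho$ batches of size at most $d$. For each batch, choose orthonormal vectors $f_i\perp V'$ and apply Lemma 3.2 twice, turning $u_i$ to $f_i$ and then $f_i$ to $\lambda_iu_i$. The other batches are unaffected. Thus at most $2N\rho$ projections approximate $W$ with error at most $4/N$.

Over $\mathbb C$ such a basis always exists. Over $\mathbb R$, $W$ is a product of two symmetric orthogonal maps, because a plane rotation is a product of two reflections.

In either case we obtain a product $Z$ of at most $5N\rho$ projections of rank at least $m$ that differs from $U$ on $V$ by at most $10/N$. Apply Lemma 3.1 to $UY=ZY+(U-Z)P_VY$, where $P_V$ projects onto $V$. This gives
$$D\le K^{5N\rho}+10D/N.$$
If $\varepsilon=0$, letting $N\to\infty$ gives $D=1$. Otherwise take $N=\lceil20/\sqrt{\rho\varepsilon}\rceil$. Then
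$$D\le\frac{e^{105\sqrt{\rho\varepsilon}}}{1-\sqrt{\rho\varepsilon}/2}\le1+C\sqrt{\rho\varepsilon}.$$

**Case $\rho\varepsilon\ge1$.** Put $l=\lceil1/\varepsilon\rceil$. A projection of corank at most $ld$ is a product of $l$ projections of corank at most $d$. Hence every projection $\Pi$ of rank at most $ld$ satisfies
$$[\Pi]\le1+K^l\le1+eK\le4K.$$
By convexity, $[H]\le8K$ for every Hermitian contraction $H$ with at most $ld$ positive and at most $ld$ negative eigenvalues.

Decompose $\mathbb K^n$ orthogonally into invariant lines of $U$ and, over $\mathbb R$, invariant planes. Group them into at most $1+\rho/l$ groups of size at most $ld$, and write $U=\sum_jU_j$ accordingly. Over $\mathbb C$, each $U_j$ equals $H_1+iH_2$ with $H_1,H_2$ as above. Over $\mathbb R$, it equals $H_1H_2$.

Since $K\le2\rho\varepsilon$ and $K/l\le2\varepsilon$, we have $K(1+\rho/l)\le4\rho\varepsilon$. Therefore $[U]\le64\rho\varepsilon$ over $\mathbb C$, and $[U]\le256\rho\varepsilon(1+\varepsilon)$ over $\mathbb R$.

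If $m=1$ and $\mathbb K=\mathbb R$, two vectors of equal length differ by a reflection $2\Pi-I$ with $\Pi$ of corank one. Hence $D\le2K+1\le1+4\rho\varepsilon$. ∎

The lower bound is proved in Appendix A.1.

## 4 Norms That Rarely Yield the MPP

### 4.1 The Generic Classification

Our main result determines, up to a null set, all matrices whose MPP minimizes a given mixed norm. Below, "largest entry" refers to moduli.

**Theorem 4.1.** *Let $\mathbb K\in\{\mathbb R,\mathbb C\}$, $1\le m<n$ and $0<p,q\le\infty$. Suppose that $\nu$ is not of Euclidean type.*

1. *Let $\nu$ be a mixed or induced norm. Then $A^\dagger\in\mathsf{ginv}_\nu(A)$ in each of the following cases, and for only a null set of other matrices.*
   - **(a)** *$\nu=\mathrm{row}(1,2)$, $\mathbb K=\mathbb R$, and $A^\dagger$ can be made nonnegative by changing signs of rows and columns.*
   - **(b)** *$\nu=\mathrm{row}(\infty,2)$, and one column of $A^\dagger$ contains a largest entry of every row.*
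2. *Let $\nu$ be a mixed norm. Then $A^\dagger\in\mathsf{pginv}_\nu(A)$ in each of the following cases, and for only a null set of other matrices.*
   - **(c)** *$\nu$ is $\mathrm{col}(\infty,1)$ or $\mathrm{row}(\infty,1)$, and the diagonal of $A^\dagger A$ contains a largest entry of every row.*
   - **(d)** *$\nu=\mathrm{row}(\infty,2)$, and one column of $A^\dagger A$ contains a largest entry of every row.*

The proof is in Appendix A.2. Case (a) is the observation of [1] up to signs. For finite exponents, the theorem shows that it is the only obstacle to the generic failure suggested there.

**Remark 4.1.** Let $m\ge2$. Conditions (a) and (b) clearly hold on open sets. Condition (c) holds near the real harmonic projection
$$P_{ab}=\frac1n\sum_{l=1}^m\exp\Big(2\pi i\big(l-\tfrac{m+1}2\big)\tfrac{a-b}n\Big).$$

Condition (d), with dominant column $r$, implies
$$m=\operatorname{tr}P\le\sum_b|P_{br}|\le P_{rr}+\sqrt{(n-1)P_{rr}(1-P_{rr})}\le\frac{1+\sqrt n}2.$$
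It therefore defines a null set when $n\le(2m-1)^2$.

For $n>(2m-1)^2$, it holds near $uu^\top+(0\oplus P')$. Here $u=(c,s,\dots,s)$ is a positive unit vector with $c^2=(1+n^{-1/2})/2$, and $P'$ is a circulant projection of rank $m-1$ that annihilates constant vectors. Indeed, the first column sums to $(1+\sqrt n)/2>m$, so $P_{b1}>P_{bb}\ge|P_{bb'}|$ for $b,b'\ge2$. The matrix $P'$ can be chosen real when $n$ is odd.

### 4.2 Induced Norms on the Product

Here a statement of the form "almost never" would be false.

**Theorem 4.2.** *Let $1\le m<n$, $0<p,q\le\infty$ and $q\ne2$.*

1. *Over either field, $A^\dagger\notin\mathsf{pginv}_{p\to q}(A)$ on a nonempty open set of matrices.*
2. *If $1\le q<2\le p$ and the range of $A^*$ contains a vector with unimodular entries, then $A^\dagger\in\mathsf{pginv}_{p\to q}(A)$. Over $\mathbb C$, this holds on a nonempty open set whenever $n=m+1\ge3$.*

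The proof is in Appendix A.3. Together, the two theorems settle all the open cases of Table 1 in [1].

**Corollary 4.1.** *Fix $\mathbb K$, $m<n$, and a mixed or induced norm $\nu$. The following are equivalent:*

- *$A^\dagger\in\mathsf{ginv}_\nu(A)$ for all full-rank $A$;*
- *$A^\dagger\in\mathsf{pginv}_\nu(A)$ for all full-rank $A$;*
- *$\nu$ is of Euclidean type.*

*Proof.* It remains to check that each of (a)–(d) fails on an open set. This is clear for (a) and (b), where $m\geq2$. Condition (d) fails near a coordinate projection of rank $m\ge2$. Condition (c) fails near $uu^\top\oplus I_{m-1}\oplus0$, where $u\in\mathbb R^2$ is a unit vector with $u_1>u_2>0$. ∎

## 5 Conclusion

For norms on the inverse, left unitary invariance is the only reason for the MPP to be always optimal. Near-optimality forces near-invariance at the sharp rate of Theorem 3.1. For mixed norms, the matrices with an optimal MPP are now known up to a null set.

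For induced norms on the product, we have decided when the MPP is always optimal, but we have not classified the individual matrices for general $p,q$. Rank-deficient matrices are not treated here.

## Appendix A: Proofs of Formal Statements

### A.1 The Lower Bound in Theorem 3.1

Let $\varepsilon>0$ and $\kappa=\min(m,d)$, so that $\kappa/m\le\min(1,2/\rho)$. Put $V_0=[e_1,\dots,e_m]$ and $V_1=[e_2,\dots,e_{m+1}]$. Then $\operatorname{tr}(V_0^*V_1)=0$. If $Y^*Y=Y'^*Y'$, the two matrices differ by a unitary left factor, so $D(\nu)\ge\nu(Y)/\nu(Y')$.

**The term $\sqrt{\rho\varepsilon}$.** Suppose $\rho\varepsilon\le1$ and set $\beta=\sqrt{\rho\varepsilon}/2$. Define
$$\nu(Y)^2=\|Y\|_F^2+\beta\,a(Y)^2,\qquad a(Y)=|\operatorname{tr}(V_0^*Y)|/\sqrt m.$$
Let $P$ be a projection of rank $m$, and put $s=\|(I-P)Y\|_F$. Since $\|(I-P)V_0\|_F^2\le\kappa$, we have $a(PY)\le a(Y)+s\sqrt{\kappa/m}$. Using $\beta\kappa/m\le1/2$, we get
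$$\nu(PY)^2-\nu(Y)^2\le2\beta a(Y)s\sqrt{\kappa/m}-s^2/2\le2\beta^2(\kappa/m)a(Y)^2\le\varepsilon\,\nu(Y)^2.$$
Thus $K(\nu)\le1+\varepsilon$, while $D(\nu)\ge\nu(V_0)/\nu(V_1)=\sqrt{1+\beta}$.

**The term $\rho\varepsilon$.** For $K=1+\varepsilon$ and $\eta>0$, define
$$\nu(Y)=\eta\|Y\|_F+\sup_{j\ge0}\ \sup_{P_1,\dots,P_j}K^{-j}\,|\operatorname{tr}(V_0^*P_1\cdots P_jY)|,$$
where the $P_i$ range over projections of rank $m$. By construction, $K(\nu)\le K$.

If $Y$ is a contraction, telescoping writes $V_0^*(P_1\cdots P_j-I)Y$ as a sum of $j$ contractions of rank at most $\kappa$. Its trace therefore has modulus at most $j\kappa$. Since $K^j\ge j\varepsilon$, we obtain $\nu(V_1)\le\kappa/\varepsilon+\eta\sqrt m$. Also $\nu(V_0)\ge m$. Letting $\eta\to0$ gives $\sup D\ge\rho\varepsilon/2$.

**The term $\rho\varepsilon^2$.** Let $\mathbb K=\mathbb R$, $m\ge2$ and $\varepsilon\ge1$, and use the same norm. Choose an antisymmetric $m\times m$ partial isometry $J$ of rank $m'=2\lfloor m/2\rfloor\ge2m/3$.

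For $Y=V_0J$, the terms $j=0,1$ vanish, since each is the trace of a symmetric matrix times an antisymmetric one. Hence $\nu(V_0J)\le2\kappa K^{-2}+\eta\sqrt m$. The matrix $V_0J^\top J$ has the same Gram matrix and has norm at least $m'$. Thus $\sup D\ge\rho K^2/6$.

The supremum in Theorem 3.1 is nondecreasing in $\varepsilon$. The first example therefore bounds it below by an absolute constant whenever $\rho\varepsilon\ge1$. Combining this with the last two examples proves the lower bound. ∎

### A.2 Proof of Theorem 4.1

**Sufficiency.** Let $Y\in\mathcal G(A)$ and $Q=YA$.

In (a), let $s$ be the vector of column signs. In (b), let $s$ be the coordinate vector of the dominant column. In both cases,
$$\nu(Y)\ge\|Ys\|_2\ge\|PYs\|_2=\|Xs\|_2=\nu(X).$$
The same argument with $Q$ and $PQ=P$ proves (d). In (c),
$$\nu(Q)\ge\sum_b|Q_{bb}|\ge\operatorname{tr}Q=m=\nu(P).$$

**Necessity.** Suppose the MPP is optimal on a non-null set of matrices outside (a)–(d). By (D), that set has interior. The maps $A\mapsto X$ and $A\mapsto P$ are open. We thus obtain an open set $\Omega$ of full-rank matrices $X$, or of rank-$m$ projections $P$, on which optimality holds and the relevant exceptional condition fails. We shrink $\Omega$ freely and derive a contradiction.

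#### A.2.1 Mixed norms on the inverse

We may assume that every $X\in\Omega$ has entries of distinct nonzero moduli, nonzero maximal minors, distinct column norms and distinct row norms. Then $\nu$ is smooth on $\Omega$.

**Columnwise norms, $p\ne2$.** Let $x$ be the column of largest norm. By (2), $\nabla\|x\|_p$ lies in the range of $X$. By (F), this vector is not parallel to $x$. Since $m<n$, we can keep $x$ fixed and perturb the other columns so that the range avoids it. This is a contradiction.

**Rowwise norms.** If $q=\infty$, the gradient has exactly one nonzero row. Then (2) puts a coordinate vector in the range of $X$, contradicting the assumption on minors.

Let $q<\infty$, and let $g=\nabla\|\cdot\|_p^q$, acting on row vectors. Condition (2) says that some $m\times m$ matrix $C$ satisfies $g(x^i)=x^iC$ for every row $x^i$ of $X$. For each $i$, the other rows already determine $C$. Varying the $i$th row therefore shows that
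$$g(x)=xC\quad\text{for all }x\text{ near }x^i.\tag{4}$$
By Euler's identity, $\|x\|_p^q$ agrees near $x^i$ with a real quadratic form. Homogeneity forces $q=2$. As $\nu$ is not of Euclidean type, we have $m\ge2$ and $p\ne2$.

If $p=\infty$, then (4) gives $C=2e_re_r^\top$, where $r$ is the position of the largest entry of $x^i$. Hence $r$ is the same for all rows, which is (b).

If $p<\infty$, analyticity extends the quadratic identity to a component of the set of vectors without zero entries. Continuity extends it to the closure of that component. Thus $(1+t^p)^{2/p}$ is a polynomial of degree at most two for $t>0$. Its expansion at zero forces $p=1$.

Over $\mathbb C$ the closure is the whole space, and $(1+|t|)^2$ is not a polynomial on $\mathbb R$. Over $\mathbb R$, (4) gives $C=2s_i^\top s_i$, where $s_i$ is the sign row of $x^i$. All $s_i$ then agree up to sign, which is (a). Every case is contradictory.

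#### A.2.2 Induced norms on the inverse

We first prove a local counterpart of Theorem 3.1.

**Lemma A.1.** *Let $\nu$ be $C^2$ and satisfy $(I-XX^\dagger)\nabla\nu(X)=0$ on an open set of full-rank matrices. For each $X$ in this set and every unitary $U$ near $I$, we have $\nu(UX)=\nu(X)$ and $\nabla\nu(UX)=U\nabla\nu(X)$.*

*Proof.* Write $\nabla\nu(X)=XC(X)$, where $C=X^\dagger\nabla\nu$ is $C^1$. If $X^*E=X^*F=0$, the Hessian of $\nu$ evaluated at $(E,F)$ is $\operatorname{Re}\operatorname{tr}(F^*EC)$.

Take $E=wa^*$ and $F=wb^*$, where $w$ is a unit vector orthogonal to the range of $X$. Symmetry of the Hessian gives $\operatorname{Re}\,a^*(C-C^*)b=0$ for all $a,b$. Hence $C=C^*$.

For skew-Hermitian $W$, the derivative of $\nu$ in the direction $WX$ is therefore $\operatorname{Re}\operatorname{tr}(X^*W^*XC)=0$. Integrating along $e^{tW}X$ gives the first identity, locally uniformly in $X$. Differentiating it gives the second. ∎

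Let $\nu=\|\cdot\|_{p\to q}$ with $q\ne2$. By (D), we may assume that $\nu$ is $C^2$ on $\Omega$. Let $u$ be a vector at which $X\in\Omega$ attains its norm.

If $Eu=0$, then $\nu(X+tE)\ge\nu(X)$ for all real $t$. Hence $\nabla\nu(X)=yu^*$ for some $y$, and $y\ne0$ by Euler's identity. The gradient thus determines $u$ up to a scalar.

By Lemma A.1, the same $u$ attains the norm of $UX$, and $\|UXu\|_q=\|Xu\|_q$ for all unitary $U$ near $I$. So $\|\cdot\|_q$ is constant on an open piece of a Euclidean sphere. This contradicts (F).

#### A.2.3 Mixed norms on the product: a degenerating curve

We may assume that $\Omega$ is connected and that every $P\in\Omega$ has the following properties:

- a basis matrix of its range has no vanishing maximal minor;
- its diagonal entries are distinct;
- the entries in each column have distinct nonzero moduli.

Each requirement removes a proper real algebraic subset of the Grassmannian. For the last one, note that $Pe_b$ can have any direction not orthogonal to $e_b$. The first requirement implies that no coordinate vector lies in the range or kernel of $P$.

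We may relabel the coordinates arbitrarily. In any labeling, the range of a point of $\Omega$ is the range of $\binom{I}{T^0}$, where $T^0$ has no zero entry. We use indices $j,k\le m<i,i'$, while $a,b,c$ are unrestricted.

Fix a large integer $h\geq 2$ and define
$$T_{ij}(t)=\alpha_i\beta_jT^0_{ij},\qquad \alpha_n=1,\quad\alpha_i=t^h\ (i\ne n),\qquad\beta_1=t,\quad\beta_j=t^h\ (j\ne1).$$
Let $P(t)$ be the projection onto the range of $\binom{I}{T(t)}$. It lies in $\Omega$ for real $t$ near $1$, and its entries are rational functions of $t$.

With $S=(I+T^*T)^{-1}$, its blocks are $S$, $ST^*$, $TS$ and $TST^*$. Also $S=I-T^*(I+TT^*)^{-1}T$. The last row of $T$ dominates in each column, and the first column dominates in each row. Hence, as $t\downarrow0$,
$$1-P_{jj}\asymp\beta_j^2,\qquad P_{jk}\asymp\beta_j\beta_k\ (j\ne k),\qquad P_{ij}\sim T_{ij},\qquad P_{ii'}\asymp\alpha_i\alpha_{i'}t^2.\tag{5}$$
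In this appendix, $\asymp$ compares moduli, with constants independent of $t$. In particular, $P_{n1}\asymp t$, and all off-diagonal entries other than $P_{n1},P_{1n}$ are $O(t^h)$.

For $p<\infty$, put $\sigma_b=\sum_a|P_{ab}|^p$. Each of these sums has a single dominant term, and
$$\sigma_j\asymp1,\qquad\sigma_i\asymp(\alpha_it)^p.\tag{6}$$

Although the curve may leave $\Omega$, identities can be continued along it.

**Lemma A.2.** *Consider an identity, valid for real $t$ near $1$, formed by sums and products of entries of $T$ and $P$ and real powers of the $|P_{ab}|$ and the $\sigma_b$. It also holds for small $t>0$, with suitable branches of the powers. Every power keeps the order of magnitude given by (5) and (6), and powers of diagonal entries remain positive.*

*Proof.* Write $|P_{ab}|^\gamma=(P_{ab}P_{ba})^{\gamma/2}$. This is a real power of a nonzero rational function that has no real poles. Continue all these powers in a thin simply connected complex domain that follows $(0,1]$ and makes small detours around the finitely many zeros. At real points, every branch has the same modulus as the original power. The diagonal entries lie in $(0,1)$ for all $t>0$, so sufficiently small detours preserve their positive branches.

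The continued $\sigma_b$ are holomorphic and still have a single dominant term as $t\downarrow0$. They therefore satisfy (6), have no zeros on some interval $(0,\delta)$, and have only isolated zeros elsewhere. Continue their powers from $1$ to $(0,\delta)$ along a path avoiding these zeros. The identity persists by the identity theorem. ∎

In particular, no term of such an identity can dominate all the others as $t\downarrow0$.

#### A.2.4 Mixed norms on the product: $p<\infty$

Put $\Phi_{ab}=|P_{ab}|^{p-2}P_{ab}$. For $q<\infty$, the gradient of $\nu^q/q$ at $P$ has entries
$$G_{ab}=\Phi_{ab}\,\sigma_b^{q/p-1}\ \text{(columnwise)},\qquad G_{ab}=\sigma_a^{q/p-1}\,\Phi_{ab}\ \text{(rowwise)}.$$
Condition (3) is equivalent to $[-T,\ I]\,G\binom IT=0$. The entry of this equation in row $n$ and column $j$ is
$$G_{nj}+\sum_iG_{ni}T_{ij}-\sum_kT_{nk}G_{kj}-\sum_{k,i}T_{nk}G_{ki}T_{ij}=0.\tag{7}$$
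By (5) and (6), its terms have the following orders.

| Term | Columnwise | Rowwise |
|---|---|---|
| $G_{nj}$ | $\beta_j^{p-1}$ | $t^{q-p}\beta_j^{p-1}$ |
| $G_{ni}T_{ij}$ | $O(t^{p+q-2}\beta_j)$ | $O(t^{p+q-2}\beta_j)$ |
| $T_{nj}G_{jj}$ | $\beta_j$ | $\beta_j$ |
| $T_{nk}G_{kj}$, $k\ne j$ | $\beta_k^p\beta_j^{p-1}$ | $\beta_k^p\beta_j^{p-1}$ |
| $T_{nk}G_{ki}T_{ij}$ | $O(t^q\beta_j)$ | $O(t^p\beta_j)$ |

**Columnwise norms.** Take $j=1$. One term has order $t^{p-1}$, another has order $t$, and every remaining term is negligible compared with one of these two. Hence $p=2$, which is excluded.

**Rowwise norms.** Take $j=1$ and $hp>2$. The two competing orders are now $t^{q-1}$ and $t$, so $q=2$. We are left with $m\ge2$ and $p\neq2$.

Next take $j=2$. Three terms have exponents
$$2-p+h(p-1),\qquad h,\qquad p+h(p-1),$$
and every remaining term is negligible compared with one of these. For $p\notin\{1,2\}$ and large $h$, the three exponents are distinct. Hence $p=1$.

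**The real $\mathrm{row}(1,2)$ norm.** The signs $s_{ab}$ of the entries $P_{ab}$ are constant on $\Omega$, and $G_{ab}=s_{ab}\sum_cs_{ac}P_{ac}$ there. With these signs fixed, (7) is a rational identity in $t$. For $j=2$, its terms of order $t$ give
$$(s_{n2}s_{n1}-s_{12})\,T^0_{n1}=0.$$
Any three distinct indices can be labeled $1,2,n$. Thus, in a fixed labeling, $s_{ab}=s_{a1}s_{1b}$ for all $a,b$.

Conjugation by a diagonal sign matrix now makes $P$ entrywise positive. By Perron's theorem, its eigenvalue $1$ is simple. This contradicts $m\ge2$.

**The complex $\mathrm{row}(1,2)$ norm.** The expression $(I-P)GP$ is real analytic on the set of projections without zero entries. We claim that this set is connected.

Write $P=U^*P_0U$, with $U$ in the connected group $U(n)$ and $P_0$ fixed. Then $P_{ab}=u_a^*P_0u_b$, where the $u_a$ are the columns of $U$. The condition that $u_a$ lie in the range or kernel of $P_0$ has real codimension at least two. Outside it, $P_{aa}>0$, and for $b\ne a$ the entry $P_{ab}$ is a nonzero complex linear form in $u_b\in u_a^\perp$. Its zero set also has real codimension at least two. This proves the claim.

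Consequently $(I-P)GP$ vanishes on all real projections without zero entries. The real case, which used only this identity, gives a contradiction.

**The case $q=\infty$.** Shrink $\Omega$ so that the set of indices maximizing $\sigma_b$ is constant. If it contained two indices, we could label them $1$ and $n$. The identity $\sigma_1=\sigma_n$ would then contradict (6) and Lemma A.2. So there is one maximizing index, which we label $1$.

Up to a positive factor, the columnwise gradient is $\Phi e_1e_1^\top$. Equation (7) with $j=1$ again has competing orders $t^{p-1}$ and $t$, forcing $p=2$.

The rowwise gradient is a positive multiple of $e_1e_1^\top\Phi$. Since $(\Phi P)_{11}=\sigma_1>0$, condition (3) gives $(I-P)e_1=0$. Both conclusions are excluded.

#### A.2.5 Mixed norms on the product: $p=\infty$

Let $\pi(b)$ be the position of the largest entry in column $b$ of $P$. The map $\pi$ is constant on $\Omega$. If $\pi(b)=a\ne b$, then
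$$P_{bb}<|P_{ab}|\le\sqrt{P_{aa}P_{bb}},\qquad\text{so}\qquad P_{aa}>P_{bb}.\tag{8}$$
Thus $\pi$ has a fixed point and no cycle of length greater than one.

If $q=\infty$, the unique largest entry of $P$ is a diagonal entry $P_{rr}$, and the gradient is $e_re_r^\top$. Condition (3) then puts $e_r$ in the range or kernel of $P$, which is excluded.

For $q<\infty$, put
$$H=\sum_b|P_{\pi(b)b}|^{q-2}P_{\pi(b)b}\,e_{\pi(b)}e_b^\top.$$
The gradient of $\nu^q/q$ is $H$ in the columnwise case and $H^*$ in the rowwise case. By (3), $H$ leaves invariant the range of $P$ in the first case and its kernel in the second. Also,
$$\operatorname{tr}(HP)=\sum_b|P_{\pi(b)b}|^q.\tag{9}$$
By (8), $H$ is triangular after a permutation. Its nonzero eigenvalues are the numbers $P_{rr}^{q-1}$ with $\pi(r)=r$, and $e_r$ is a corresponding eigenvector.

**The case $q=1$.** All eigenvalues of $H$ are $0$ or $1$. Since $H$ is block triangular with respect to the range and kernel of $P$, the trace (9) is an integer. It is therefore constant on $\Omega$.

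Suppose $\pi$ is not the identity, and label the indices so that $\pi(n)=1$. Then $\pi(1)\ne n$. Along the curve, the term $b=n$ in (9) has order $t$, and every other term is a constant plus $O(t^2)$. This contradicts Lemma A.2. So $\pi$ is the identity, which is the excluded case (c).

**The case $q\ne1$.** The nonzero eigenvalues of $H$ are simple, and their eigenvectors lie in neither the range nor the kernel of $P$. Hence $H$ is nilpotent on whichever of these subspaces it preserves.

In the columnwise case this gives $\operatorname{tr}(HP)=0$, contradicting (9). In the rowwise case it gives $\operatorname{tr}(H(I-P))=0$, that is,
$$\sum_{\pi(r)=r}P_{rr}^{q-1}(1-P_{rr})=\sum_{\pi(b)\ne b}|P_{\pi(b)b}|^q.\tag{10}$$

Label a fixed point $1$ and any other index $n$, and take $hq>2$. After continuation, all terms on the left of (10) are positive, and one of them has order $t^2$. The right side is $O(t^{hq})$ unless $\pi(n)=1$. Since the second index was arbitrary, $\pi$ is constant.

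The two sides of (10) now have orders $t^2$ and $t^q$, so $q=2$. This is the excluded case (d), and the proof is complete. ∎

### A.3 Proof of Theorem 4.2

**Part 1.** The set where the MPP fails to be optimal is open, because the competitor $A^\dagger+(I-A^\dagger A)Y$ depends continuously on $A$. One example therefore suffices. By appending zero columns, we may assume $n=m+1$. By (1), it is enough to find $P$ and $Q$ with $PQ=P$, $QP=Q$ and $\|Q\|_{p\to q}<\|P\|_{p\to q}$.

*Case $q<2$ or $p>2$.* Let $u=(\sqrt{1-\delta^2},\delta)^\top$ with $\delta>0$ small. By (F), there is a $w$ with $u^\top w=1$ and $\|w\|_q<\|u\|_q$. Set
$$P=uu^\top\oplus I_{m-1},\qquad Q=wu^\top\oplus I_{m-1}.$$
The first block of $Q$ has strictly smaller induced norm than that of $P$. This suffices if $m=1$.

If $p>q$, the norm of a direct sum is the $\ell^r$ norm of the block norms, where $1/r=1/q-1/p$. So it suffices in that case too.

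If $p\le q$, the norm of a direct sum is the maximum of the block norms, and we need $\|uu^\top\|_{p\to q}>1$. This norm is at least $u_1\|u\|_s$, where $s=q$ if $q<2$, and $s$ is the conjugate exponent of $p$ if $p>2$. In both cases $s<2$, so
$$u_1\|u\|_s=1+\delta^s/s+o(\delta^s)>1.$$

*Case $p\le2<q$.* Let $v=(\delta,c,\dots,c)^\top$ be a positive unit vector, and set
$$P=I-vv^\top,\qquad Q=P-\delta\,ve_1^\top P.$$
Then $\|P\|_{p\to q}\ge P_{11}=1-\delta^2$. For $s=\min(q,3)$, we have $\|Q\|_{p\to q}\le\|Q\|_{2\to s}$.

Since $Q=QP$, it suffices to bound $\|Qx\|_s$ for Euclidean unit vectors $x$ in the range of $P$. Write $x=\lambda y+z$, where $y=Pe_1/\|Pe_1\|_2$ and $z\perp y$. Then $z_1=0$, the entries of $z$ sum to zero, and $Qz=z$.

No such $z$ is a nonzero multiple of a coordinate vector. By compactness, $\|z\|_s\le\gamma\|z\|_2$ with $\gamma<1$ independent of $\delta$. The first entry of $Qy$ is $r=(1-\delta^2)^{3/2}$, and its other entries are $O(\delta)$. For small $\delta$, therefore,
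$$\|Qx\|_s^s\le r^s|\lambda|^s+(\gamma\|z\|_2+C\delta)^s\le r^s\big(|\lambda|^s+\|z\|_2^s\big)+C'\delta^s\le r^s+C'\delta^s.$$
As $s>2$, this gives $\|Q\|_{p\to q}\le1-\tfrac32\delta^2+o(\delta^2)<\|P\|_{p\to q}$.

**Part 2.** Comparison with $\ell^2$ gives $\|P\|_{p\to q}\le n^{1/q-1/p}$. Let $y=Py$ have unimodular entries, and let $Q=YA$ with $Y\in\mathcal G(A)$. Then $y^*Qy=y^*PQy=n$. Hence $\|Qy\|_1\ge n$ and $\|Qy\|_q\ge n^{1/q}$. Since $\|y\|_p=n^{1/p}$, we conclude that $\|Q\|_{p\to q}\ge\|P\|_{p\to q}$.

Finally, let $\mathbb K=\mathbb C$ and $n=m+1\ge3$, and let $v$ span the kernel of $A$. On the nonempty open set where $2\|v\|_\infty<\|v\|_1$, the numbers $|v_i|$ are the side lengths of a closed planar polygon. So $v^\perp$ contains a vector with unimodular entries. ∎
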